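\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Matching Correlated Inhomogeneous Random Graphs in Polynomial Time at Small Constant Noise, under Polylogarithmic Degree and Density Bounds}
\author{Claude}
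\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic polynomial-time algorithm that, with high probability, exactly recovers the hidden vertex correspondence between two correlated inhomogeneous random graphs on $n$ vertices. It needs three assumptions: the correlation is at least an absolute constant $s_0<1$, every edge probability is at most $(\log n)^{-40}$, and every expected degree is at least $(\log n)^{40}$. The edge probabilities are otherwise arbitrary and unknown, the expected degrees may differ by polynomial factors, and no seeds are given. The previous efficient guarantee for arbitrary edge probabilities requires correlation $1-O(\log^{-2}n)$. Our algorithm proposes matches with a semidefinite program and certifies them with a variant of the $k$-core. Under the same assumptions, it matches block models with any number of communities, Chung--Lu graphs, and noisy geometric graphs.
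\end{abstract}

\section{Introduction}

Graph matching asks for the hidden correspondence between the vertices of two correlated networks. For correlated Erd\H{o}s--R\'enyi graphs~\cite{PG11}, the threshold for exact recovery is known~\cite{CK17,WXY22}, and there are polynomial-time algorithms that tolerate a constant fraction of noisy edges~\cite{MRT23,MWXY23,DL23}. These algorithms compare local statistics with their expectations, which is possible because all pairs of vertices have the same edge probability.

R\'acz and Sridhar~\cite{RS23} showed that homogeneity is not needed statistically. Their $k$-core estimator knows nothing about the edge probabilities. It succeeds when they are at most $n^{-\alpha+o(1)}$ for some $\alpha>1/2$ and every vertex has expected degree at least $(1+\epsilon)\log n$ in the intersection graph. However, it is defined by an exhaustive search. They asked whether the efficient algorithms extend to inhomogeneous graphs, and whether $\alpha\le 1/2$ can be allowed.

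\subsection{Contributions}

We show that both extensions are possible, provided that the noise is below an absolute constant and the expected degrees are at least $(\log n)^{40}$. A single polynomial-time algorithm then matches the graphs exactly for \emph{every} matrix of edge probabilities with entries at most $(\log n)^{-40}$ (Theorem~\ref{thm:main}). We assume no low-rank structure, expansion, tree-like neighborhoods, or comparability of degrees.

The main obstacle is that there are $\binom n2$ unknown parameters, so the expectations of local statistics are unavailable. Our algorithm never estimates them. It rests on three observations.

First, the low-order digits of the degrees give the vertices a constant number of colors that mostly agree in the two graphs. Up to a small error, these colors are uniformly random and independent of a slightly resampled copy of the graphs.

Second, a matrix of bounded norm and small entries becomes rigid once its indices are colored at random, and a semidefinite program can exploit this. The relevant statement (Lemma~\ref{lem:paving}) holds for every such matrix, so it is indifferent to the structure of the network.

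Third, each graph yields a matrix of this kind that is stable under noise. We count weighted paths of length two between vertices of similar degree, wind the counts around a spiral so that their unknown means do no harm, and project the result onto a convex set.

The semidefinite program proposes some correct pairs, mixed with incorrect ones. A core computation in the spirit of~\cite{CKMP19,RS23} discards all the incorrect pairs, and we repeat on the unmatched vertices.

\subsection{Related work}

The closest result is due to Ding, Fei, and Wang~\cite{DFW23}. Their degree-profile algorithm allows arbitrary edge probabilities bounded away from one and minimum expected degree $C\log^2n$, but it needs correlation $1-O(\log^{-2}n)$. They suggested that constant correlation should suffice. We confirm this under stronger polylogarithmic bounds on the degrees and the probabilities. Further information-theoretic results for inhomogeneous graphs appear in~\cite{AH24,V26}.

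At constant correlation, efficient algorithms are known for specific models. These include Erd\H{o}s--R\'enyi graphs~\cite{MRT23,MWXY23,DL23,CWY26}, block models with known communities~\cite{YSC23} or two balanced communities~\cite{CR24}, and dense spherical geometric graphs with correlated latent points~\cite{HJLL26}. Power-law graphs have been treated with seeds~\cite{YXL21}. On their own models, several of these algorithms tolerate more noise and lower degrees than ours.

We use several known ideas. Cyclic bins for the square roots of degrees come from~\cite{DFW23}, and growing a matching through common neighbors comes from~\cite{YG13}. Gram matrices with deleted diagonal were used for unbalanced bipartite graphs in~\cite{FP16}. Our objective is related to the quadratic relaxations of~\cite{FMWX23}, and our constraints are those of the noncommutative Grothendieck relaxation~\cite{NRV14}. Lemma~\ref{lem:paving} resembles the spectral gap of a quantum expander~\cite{H07}. Its proof adapts the random paving argument of Bourgain and Tzafriri~\cite{BT91}, in the form given by Tropp~\cite{T08}.

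\subsection{Outline}

Section~\ref{sec:model} defines the model, and Section~\ref{sec:results} states the algorithm and its guarantee. Section~\ref{sec:proofs} derives the guarantee from four lemmas, which are proved in the appendices. Section~\ref{sec:discussion} lists what remains open.

\subsection{Notation}

Throughout, $n$ is large and
\[
\lambda:=\log n,\qquad \eta:=\lambda^{-3}.
\]
The letters $c,C$ denote positive absolute constants that may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. All asymptotic estimates are uniform in the edge probabilities. The \emph{dyadic} numbers are $1,2,4,\ldots$. We write $e_G(U,W)$ for the number of edges of $G$ between disjoint sets $U$ and $W$.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A \emph{tuple} $Q=(Q^a)_a$ is a finite list of real symmetric $n\times n$ matrices. We also view it as one matrix with vector entries $Q_{uv}=(Q^a_{uv})_a$ and rows $Q_u$, whose Euclidean norms are $|Q_{uv}|$ and $|Q_u|$. The tuple $Q[U]$ agrees with $Q$ on $U\times U$ and is zero elsewhere.

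\section{Correlated inhomogeneous random graphs}\label{sec:model}

We use the formulation of~\cite{DFW23}, in which the correlation may vary from edge to edge.

\begin{definition}[Correlated pair]\label{def:model}
Let $\mathbf q=(q_{uv})$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. Let the pairs $(A_{uv},A'_{uv})\in\{0,1\}^2$, $u<v$, be independent, with
\[
\E A_{uv}=\E A'_{uv}=q_{uv},\qquad \E[A_{uv}A'_{uv}]\ge s\,q_{uv}.
\]
Let $G_1$ have adjacency matrix $A$, and obtain $G_2$ by applying an unknown permutation $\pi_*$ to the graph with adjacency matrix $A'$. We call $(G_1,G_2)$ an \emph{$s$-correlated pair with marginals $\mathbf q$}.
\end{definition}

\begin{example}\label{ex:sub}
In the model of~\cite{RS23}, a parent graph contains each edge $uv$ independently with probability $p_{uv}$, and each of the two graphs keeps each parent edge independently with probability $s$. This gives an $s$-correlated pair with $\mathbf q=s\mathbf p$.
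\end{example}

Write $d_v:=\sum_u q_{uv}$ for the expected degree of $v$. Our standing assumption is
\begin{equation}\label{eq:assume}
\max_{u,v}q_{uv}\le\lambda^{-40},\qquad \min_v d_v\ge\lambda^{40}.
\end{equation}

\section{Results: graph matching via certified proposals}\label{sec:results}

\subsection{Cores as certificates}

A \emph{pair} $(v,v')$ consists of a vertex of $G_1$ and a vertex of $G_2$. It is \emph{correct} if $v'=\pi_*(v)$. Two pairs $(u,u')$ and $(v,v')$ are \emph{adjacent} if $uv$ is an edge of $G_1$ and $u'v'$ is an edge of $G_2$. Put
\[
k(v,v'):=\eta\max\{\deg_{G_1}(v),\deg_{G_2}(v')\}.
\]

\begin{definition}[Core]
For a set $R$ of pairs, $\core(R)$ is the largest subset of $R$ in which each pair $(v,v')$ is adjacent to at least $k(v,v')$ pairs of the subset. The set $R$ is \emph{thin} if each vertex of either graph lies in at most $3/\eta$ of its pairs.
\end{definition}

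The core is computed by repeatedly deleting pairs that violate the condition. The next lemma adapts the correctness lemma for $k$-core matchings~\cite{CKMP19,RS23} to thin sets and degree-dependent thresholds. It is proved in Appendix~\ref{app:core}.

\begin{lemma}\label{lem:core}
Under~\eqref{eq:assume}, w.o.p.\ the core of every thin set contains only correct pairs.
\end{lemma}

\subsection{The estimator}

The estimator uses an integer $B$ and a width $h>0$. Both are absolute constants, chosen in Section~\ref{sec:sdp}.

\emph{Colors.} The color of a vertex $v$ of $G_1$ is
\[
\kappa(v):=\Big\lfloor h^{-1}\sqrt{\deg_{G_1}(v)}\Big\rfloor \bmod 2B .
\]
The coloring $\kappa'$ of $G_2$ is defined in the same way.

\emph{Features.} Let $\chi$ equal $1$ on $[1,2]$, vanish outside $[1/2,4]$, and interpolate linearly in between. For $m\ge0$, define the spiral
\[
\varphi(m):=\int_0^m e^{\mathrm i\sqrt t/3}\,dt .
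\]
It is $1$-Lipschitz. Substituting $t=z^2$ and integrating by parts gives $|\varphi(m)|\le12\sqrt m$.

Let $G$ be a graph with adjacency matrix $A$, and let $D\le n$ be dyadic. Set
\[
\chi_v:=\chi(\deg_G(v)/D),\qquad b_x:=\sum_vA_{xv}(\chi_v^2+\eta).
\]
For dyadic $K\le4D$ and $u\neq v$, set
\[
m^K_{uv}:=\sum_xA_{ux}A_{xv}\,\chi(b_x/K),\quad
F^K_{uv}:=\frac{\chi_u\chi_v\,\varphi(m^K_{uv})}{\sqrt{DK}},
\]
and put $F^K_{uu}:=0$. The real and imaginary parts of the matrices $F^K$ form a tuple $F(G)$, which depends on the scale $D$.

Let $\Pi$ be the projection, in Frobenius norm, onto the convex set of tuples
\[
\cC:=\Big\{Q:\ \sum_a(Q^a)^2\preceq \mathrm{Id},\ \ \max_{u,v}|Q_{uv}|\le\eta\Big\}.
\]

\begin{definition}[The estimator]\label{def:alg}
Start with the empty set of pairs $\mu$. A \emph{round} performs the following steps for each dyadic $D\le n$ in turn.
\begin{enumerate}
\item Let $U$ and $U'$ be the sets of vertices of $G_1$ and $G_2$ not covered by $\mu$. Obtain $\widehat Q$ from $\Pi(F(G_1)[U])$ by zeroing the entries $uv$ for which $\kappa(u)$ and $\kappa(v)$ have the same parity. Obtain $\widehat Q'$ likewise from $G_2$, $U'$, and $\kappa'$.
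\item Maximize
\[
\Phi_{\widehat Q,\widehat Q'}(X):=\bE\sum_a\langle \widehat Q^aX,\,X\widehat Q'^a\rangle
\]
over random real $n\times n$ matrices $X$ that vanish outside $\{(v,v')\in U\times U':\kappa(v)=\kappa'(v')\}$ and satisfy
\begin{equation}\label{eq:constraints}
\bE XX^\top\preceq \mathrm{Id},\qquad \bE X^\top X\preceq \mathrm{Id}.
\end{equation}
Set $y(v,v'):=\bE X_{vv'}^2+\mathbf 1((v,v')\in\mu)$.
\item Let $R$ consist of the pairs $(v,v')$ such that either $y(v,v')\ge\eta$, or the sum of $y$ over the pairs adjacent to $(v,v')$ is at least $k(v,v')$. Replace $\mu$ by $\core(R)$.
\end{enumerate}
After $n$ rounds, output $\widehat\mu:=\mu$.
\end{definition}

Here $\bE$ refers only to the law of $X$, with the graphs fixed. Step~2 depends on this law only through the $n^2\times n^2$ matrix of second moments of $X$. It is therefore a semidefinite program, and nothing is sampled. The analysis needs only a feasible $X$ whose value is within $1/n$ of the optimum, and it allows a Frobenius error of $1/n$ in Step~1. The estimator can thus be computed in deterministic polynomial time.

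\subsection{Exact graph matching}

\begin{theorem}\label{thm:main}
There are absolute constants $B$, $h>0$, and $s_0\in[1/2,1)$ with the following property. Let $(G_1,G_2)$ be an $s$-correlated pair with $s\ge s_0$, whose marginals satisfy~\eqref{eq:assume}. Then the estimator of Definition~\ref{def:alg} satisfies
\[
\p(\widehat\mu=\pi_*)=1-O(1/n).
\]
\end{theorem}

The estimator is given neither $\mathbf q$ nor $s$. The theorem specializes as follows to the three families studied in~\cite{RS23}, whose latent variables may be arbitrary and are not observed.

\begin{corollary}
In the model of Example~\ref{ex:sub} with $s\ge s_0$, the estimator recovers $\pi_*$ with probability $1-O(1/n)$ in each of the following cases.
\begin{enumerate}
\item \emph{Block models:} $p_{uv}=P_{ab}$ for $u\in V_a$ and $v\in V_b$, where $\max_{a,b}P_{ab}\le\lambda^{-40}$ and $\min_a\sum_b|V_b|P_{ab}\ge3\lambda^{40}$.
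\item \emph{Chung--Lu graphs:} $p_{uv}=w_uw_v/\sum_xw_x$, where $\max_vw_v^2\le\lambda^{-40}\sum_xw_x$ and $\min_vw_v\ge3\lambda^{40}$.
\item \emph{Noisy geometric graphs:} $p_{uv}=p\,\mathbf 1(\|z_u-z_v\|\le r)$, where $p\le\lambda^{-40}$ and $p\min_u|\{v:\|z_u-z_v\|\le r\}|\ge3\lambda^{40}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case $q_{uv}\le\lambda^{-40}$ and $d_v\ge s(3\lambda^{40}-1)\ge\lambda^{40}$, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
Some constant lower bound on $s$ is probably necessary. Condition~\eqref{eq:assume} includes Erd\H{o}s--R\'enyi graphs of polylogarithmic degree. For these, low-degree polynomials give evidence of hardness when $s^2$ is below Otter's constant $0.338\ldots$~\cite{DDL23,L25}.
\end{remark}

\section{Proofs: Recovering the correspondence}\label{sec:proofs}

From now on we assume~\eqref{eq:assume}, and we relabel $G_2$ so that $\pi_*$ is the identity. Let $I$ be the graph of edges common to $G_1$ and $G_2$. Write $\vol(U):=\sum_{v\in U}d_v$ and $q(U,W):=\sum_{u\in U,v\in W}q_{uv}$.

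The analysis uses a third graph. For a small constant $\varepsilon\in(0,1/2)$, obtain $G_0$ from $G_1$ by replacing each edge indicator, independently with probability $\varepsilon$, by a fresh sample. We assume $s\ge1-\varepsilon$. Then $(G_0,G_1)$ and $(G_0,G_2)$ are both $(1-2\varepsilon)$-correlated pairs with marginals $\mathbf q$.

\subsection{Concentration}

Functions $Y_i$ of independent random variables form a \emph{read-$k$ family} if each variable affects at most $k$ of them. Finner's inequality~\cite{F92} then gives $\E\prod_ie^{zY_i}\le\prod_i(\E e^{kzY_i})^{1/k}$ for real $z$. Suppose that $|Y_i|\le M$ and $\sum_i\Var Y_i\le V$. The usual proof of Bernstein's inequality shows that, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
\Big|\sum_i(Y_i-\E Y_i)\Big|\le C\big(\sqrt{kVt}+kMt\big).
\end{equation}
For nonnegative $Y_i$, the right side can be replaced by $\frac12\sum_i\E Y_i+CkMt$. We take $t=\lambda^2$ unless stated otherwise.

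In particular, the following hold w.o.p.\ in each of $G_0,G_1,G_2$. Every vertex $v$ has degree $d_v+O(\lambda\sqrt{d_v})$, and any two distinct vertices $u,v$ have at most $C\lambda^{-38}d_u$ common neighbors. Also w.o.p., $\deg_I(v)\ge d_v/3$ for all $v$. Taking $t=|U|\lambda^2$ and a union bound, w.o.p.\ every $U\subseteq[n]$ satisfies
\begin{equation}\label{eq:cuts}
q(U,U^c)+e_{G_0}(U,U^c)\le C\big(e_I(U,U^c)+\lambda^2|U|\big).
\end{equation}

\subsection{Properties of the features and the colors}

For a dyadic $D\le n$, define the deterministic quantities
\begin{gather*}
H:=\{v:D/4\le d_v\le8D\},\qquad \bar\chi_v:=\chi(d_v/D),\\
\beta_x:=\sum_vq_{xv}(\bar\chi_v^2+\eta),\\
r_u:=\frac{\bar\chi_u^2}{D}\sum_{x:\,\beta_x\le4D}q_{ux}\Big(1-\frac{\eta d_x}{\beta_x}\Big).
\end{gather*}
Note that $0\le r_u\le8$, and that $r_u=0$ for $u\notin H$. The number $r_u$ measures the useful signal in row $u$ of the features.

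\begin{lemma}\label{lem:features}
For each $D$ there is a map $G\mapsto\bar F(G)$, depending on $\mathbf q$, whose values are tuples supported on $H\times H$, with the following properties. If $(G,G')$ is a $(1-\gamma)$-correlated pair with marginals $\mathbf q$, then w.o.p.:
\begin{enumerate}
\item[(a)] $F(G)$ is supported on $H\times H$, and $|F(G)_u-\bar F(G)_u|=o(1)$ for all $u$.
\item[(b)] $|\bar F(G)_u|\le C$ for all $u$, and for all $U\subseteq[n]$,
\[
\sum_{u\in U,\,v\notin U}|\bar F(G)_{uv}|^2\le C\,e_G(U,U^c)/D .
\]
\item[(c)] $|\bar F(G)_u-\bar F(G')_u|^2\le C\gamma+o(1)$ for all $u$.
\item[(d)] There is a tuple $Z$ with $cZ\in\cC$ such that $\langle\bar F(G)_u,Z_u\rangle\ge r_u/3-o(1)$ for all $u$.
\end{enumerate}
\end{lemma}

The next lemma replaces the observed colors by ideal ones.

\begin{lemma}\label{lem:colors}
For all $B$ and all $\varepsilon,\delta\in(0,1/2)$ there are $h>0$ and $s_0<1$ such that the following holds for $s\ge s_0$. There is a coloring $\bar\kappa$, with independent uniform values in $\{0,\ldots,2B-1\}$ and independent of $G_0$, such that the set
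\[
\cB:=\{v:\ \kappa(v),\kappa'(v),\bar\kappa(v)\text{ are not all equal}\}
\]
w.o.p.\ satisfies $q(\{x\},\cB\cap H)\le6\delta\,q(\{x\},H)+3$ for all $x$ and all $D$.
\end{lemma}

For $Q\in\cC$, consider the operator $T_Q:X\mapsto\sum_aQ^aXQ^a$ on $\mathbb R^{n\times n}$. Since $\langle X,T_QX'\rangle=\sum_a\langle Q^aX,X'Q^a\rangle$, the Cauchy--Schwarz inequality gives $\|T_Q\|\le1$. Random colors make this operator small on the incorrect pairs.

\begin{lemma}\label{lem:paving}
Fix $B$, let $Q\in\cC$ be deterministic, and let $\bar\kappa$ be a uniformly random coloring with values in $\{0,\ldots,2B-1\}$. For $i\in\{0,1\}$, let $P_i$ be the coordinate projection onto the pairs $(v,v')$ with $v\ne v'$ and $\bar\kappa(v)=\bar\kappa(v')\equiv i\pmod 2$. For large $n$, with probability at least $1-n^{-2}$,
\[
\|P_0T_QP_1\|\le CB^{-1/4}.
\]
\end{lemma}

These three lemmas are proved in Appendices~\ref{app:features}, \ref{app:colors}, and~\ref{app:paving}.

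We also need some elementary facts about $\cC$. The rows of its members have norm at most one. It is closed under $Q\mapsto Q[W]$, and under sums of members supported on $W\times W$ and $W^c\times W^c$. It is closed under keeping only the entries between $W$ and $W^c$, since this operation is $Q\mapsto(Q-JQJ)/2$ for a diagonal sign matrix $J$. By uniqueness of the nearest point, $\Pi(F[W])$ is supported on $W\times W$ for any tuple $F$, and
\begin{equation}\label{eq:block}
\Pi(F[W]+F[W^c])=\Pi(F[W])+\Pi(F[W^c]).
\end{equation}
Finally, $\Pi$ is $1$-Lipschitz in Frobenius norm.

\subsection{The semidefinite program finds correct pairs}\label{sec:sdp}

\begin{proposition}\label{prop:sdp}
There are absolute constants $B$, $h$, $s_0<1$, and $c_0>0$ such that, for $s\ge s_0$, the following holds with probability $1-O(1/n)$. For every nonempty $U\subseteq[n]$ with
\begin{equation}\label{eq:sealed}
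e_I(U,U^c)\le2\eta\vol(U),
\end{equation}
there is a scale $D$ at which $S:=U\cap H$ satisfies
\begin{equation}\label{eq:Slarge}
D|S|\ge\vol(U)/(160\lambda),
\end{equation}
and at which Steps~1 and~2, run with $U'=U$, give $\sum_{v\in S}y(v,v)\ge c_0|S|$.
\end{proposition}

\begin{proof}
For each $D$, put $\bar F:=\bar F(G_0)$ and $Q:=\Pi(\bar F)$. This tuple is independent of $\bar\kappa$, so Lemma~\ref{lem:paving} applies to it. Since $|Q_{uv}|\le\eta$, inequality~\eqref{eq:bern} also shows that w.o.p., for all $u$,
\begin{equation}\label{eq:parity}
\sum_{v:\ \bar\kappa(v)-\bar\kappa(u)\text{ odd}}|Q_{uv}|^2\ge\tfrac12|Q_u|^2-o(1).
\end{equation}
We work on the event that~\eqref{eq:cuts}, \eqref{eq:parity}, and the conclusions of Lemmas~\ref{lem:features}--\ref{lem:paving} hold at all of the at most $2\lambda$ scales. This event does not depend on $U$, and it has probability $1-O(1/n)$. Fix $U$ satisfying~\eqref{eq:sealed}. By~\eqref{eq:cuts},
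\begin{equation}\label{eq:leak}
q(U,U^c)+e_{G_0}(U,U^c)+|U|\le C\eta\vol(U).
\end{equation}

\emph{Choosing the scale.} We temporarily indicate the scale by a superscript. Let $D_u$ be the dyadic number with $D_u\le d_u<2D_u$. At this scale $\bar\chi_u=1$, and $d_x\le d_u$ implies $\beta_x\le4D_u$. Hence
\[
\sum_DD\sum_{u\in U}r_u^{D}\ \ge\sum_{\substack{u,x\in U\\ d_x\le d_u}}q_{ux}-\sum_{u,x\in U}q_{ux}\frac{\eta d_x}{\beta_x^{D_u}} .
\]
The first sum on the right is at least $q(U,U)/2=(1/2-o(1))\vol(U)$. For each $x$ and $D$ we have $\sum_{u:D_u=D}q_{ux}\le\beta_x^D$, so the second sum is at most $2\lambda\eta\vol(U)$. The left side therefore exceeds $\vol(U)/3$. On the other hand, $\sum_DD|U\cap H^D|\le8\vol(U)$. Since $8/50+1/10<1/3$, some scale $D$ satisfies
\begin{equation}\label{eq:scale}
D\sum_{u\in S}r_u\ge\frac{D|S|}{50}+\frac{\vol(U)}{20\lambda}.
\end{equation}
Fix this $D$. As $r_u\le8$, we obtain~\eqref{eq:Slarge}. The right side of~\eqref{eq:leak} is therefore $o(D|S|)$.

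\emph{The projection retains the signal.} By Lemma~\ref{lem:features}(b), the entries of $\bar F$ between $U$ and $U^c$ have total squared norm $o(|S|)$. Together with~\eqref{eq:block}, this gives
\begin{equation}\label{eq:local}
\big\|Q-\Pi(\bar F[U])-\Pi(\bar F[U^c])\big\|_F^2=o(|S|).
\end{equation}
Let $Z$ be given by Lemma~\ref{lem:features}(d) for $G_0$. Its rows have norm at most $C$, so the entries between $U$ and $U^c$ contribute $o(|S|)$ to $\sum_{u\in S}\langle\bar F_u,Z_u\rangle$. By~\eqref{eq:scale}, $\langle\bar F[U],Z[S]\rangle\ge|S|/200$.

For a small absolute constant $t>0$, the tuple $tZ[S]$ lies in $\cC$. It is thus no closer to $\bar F[U]$ than $\Pi(\bar F[U])$ is. Expanding the two squared distances gives
\[
2\langle\bar F[U],\Pi(\bar F[U])\rangle\ge t|S|/100-Ct^2|S|\ge c|S| .
\]
We also have $\|\bar F[U]\|_F^2\le C|S|$. By Cauchy--Schwarz and~\eqref{eq:local},
\begin{equation}\label{eq:signal}
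\|Q[U]\|_F^2\ge c_1|S|,
\end{equation}
where $c_1>0$ does not depend on $B$, $\varepsilon$, or $\delta$.

\emph{Passing to the ideal colors.} Summing the bound of Lemma~\ref{lem:colors} over $x\in U$ gives
\[
\vol(\cB\cap S)\le q(U,U^c)+6\delta\,q(U,H)+3|U| .
\]
Here $q(U,H)\le8D|S|+q(U,U^c)$. Since $d_v\ge D/4$ on $S$, it follows that $|\cB\cap S|\le200\delta|S|$.

Let $V\in\cC$ be obtained from $Q[S\setminus\cB]$ by zeroing the entries $uv$ with $\bar\kappa(u)-\bar\kappa(v)$ even. If $\delta$ is small, then~\eqref{eq:parity}, \eqref{eq:local}, and~\eqref{eq:signal} give
\[
\|V\|_F^2\ge(c_1/2-400\delta-o(1))|S|\ge c_1|S|/3 .
\]
For $i=1,2$, the tuple $\Pi(F(G_i)[U])$ is supported on $S\times S$. By Lemma~\ref{lem:features}(a,c) and~\eqref{eq:local}, it lies within $C\sqrt{\varepsilon|S|}$ of $Q[U]$. The three colorings agree outside $\cB$, and the rows and columns indexed by $\cB$ carry squared norm at most $2|\cB\cap S|$. Therefore
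\[
\|\widehat Q-V\|_F+\|\widehat Q'-V\|_F\le C\sqrt{(\varepsilon+\delta)|S|}.
\]
For any tuples $W,W'$, the constraints~\eqref{eq:constraints} and Cauchy--Schwarz give $|\Phi_{W,W'}(X)|\le\|W\|_F\|W'\|_F$. As $\|V\|_F^2\le|S|$, every feasible $X$ satisfies
\begin{equation}\label{eq:objective}
|\Phi_{\widehat Q,\widehat Q'}(X)-\Phi_{V,V}(X)|\le C\sqrt{\varepsilon+\delta}\,|S| .
\end{equation}

\emph{The optimizer has diagonal mass.} The identity matrix on $S\setminus\cB$ is feasible, and its value under $\Phi_{V,V}$ is $\|V\|_F^2$. By~\eqref{eq:objective}, we can fix $\varepsilon$ and $\delta$ so small that the solution $X$ of Step~2 satisfies $\Phi_{V,V}(X)\ge c_1|S|/4$.

Write the restriction of $X$ to $(S\setminus\cB)^2$ as $X_d+X_o$, where $X_d$ is its diagonal part. By~\eqref{eq:constraints}, each part has expected squared norm at most $|S|$. The color constraint gives $X_o=P_0X_o+P_1X_o$. Since $V$ joins only vertices of opposite parity,
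\[
\langle X_o,T_VX_o\rangle=2\langle P_0X_o,T_QP_1X_o\rangle\le CB^{-1/4}\|X_o\|_F^2 .
\]
Using $\|T_V\|\le1$ for the terms that involve $X_d$, we get
\[
c_1|S|/4\le CB^{-1/4}|S|+3\big(|S|\,\bE\|X_d\|_F^2\big)^{1/2}.
\]
Fix $B$ so that $CB^{-1/4}\le c_1/8$. Then $\bE\|X_d\|_F^2\ge(c_1/24)^2|S|$, as required. Finally, take $h$ and $s_0\ge1-\varepsilon$ from Lemma~\ref{lem:colors}.
\end{proof}

\subsection{Exact recovery}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of Lemma~\ref{lem:core} and Proposition~\ref{prop:sdp}, and assume the bounds on degrees and common neighbors stated after~\eqref{eq:bern}.

\emph{No errors are made.} Suppose that $\mu$ contains only correct pairs at the start of Step~1. By~\eqref{eq:constraints}, all row and column sums of $y$ are at most one. We claim that $R$ is thin. The first condition of Step~3 gives each vertex at most $1/\eta$ partners.

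Suppose that the second condition gives a vertex $v$ of $G_1$, of degree $d$, distinct partners $v'_1,\ldots,v'_t$ with $t=\lceil2/\eta\rceil$. Assign to each vertex $u'$ of $G_2$ the weight $\sum_uA_{uv}\,y(u,u')$. These weights are at most one, and their sum is at most $d$. The neighborhood of each $v'_j$ has weight at least $k(v,v'_j)\ge\eta d$. Since $k(v,v'_j)\le d$, we have $\deg_{G_2}(v'_j)\le d/\eta$, so any two of these neighborhoods share at most $C\lambda^{-38}d/\eta$ vertices. By inclusion--exclusion,
\[
d\ge t\eta d-Ct^2\lambda^{-38}d/\eta\ge(2-o(1))d,
\]
a contradiction. The same argument applies to the vertices of $G_2$, which proves the claim.

By Lemma~\ref{lem:core}, $\core(R)$ contains only correct pairs. It also contains $\mu$, because $\mu\subseteq R$ and $\mu$ is its own core. By induction, $\mu$ is always correct and never shrinks.

\emph{Every round makes progress.} Suppose that a round leaves $\mu$ unchanged while the unmatched set $U$ is nonempty. Each $v\in U$ then has fewer than $k(v,v)\le2\eta d_v$ edges of $I$ to $U^c$, since otherwise Step~3 would add $(v,v)$. So~\eqref{eq:sealed} holds. Consider the scale given by Proposition~\ref{prop:sdp}, and let
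\[
S_0:=\{v\in S:y(v,v)\ge c_0/2\}.
\]
Then $|S_0|\ge c_0|S|/2$, and~\eqref{eq:Slarge} gives $\vol(S_0)\ge c\vol(U)/\lambda$.

The set $W:=\{v\in U:(v,v)\in R\}$ contains $S_0$. A vertex $x\in U\setminus W$ has at most $4\eta d_x/c_0$ edges of $I$ to $S_0$. Together with~\eqref{eq:sealed}, this shows that at most $C\eta\vol(U)$ edges of $I$ join $S_0$ to $W^c$. Since $\deg_I(v)\ge d_v/3$, at least $c\vol(U)/\lambda$ edges of $I$ lie inside $W$.

Now repeatedly delete from $W$ any vertex $v$ with fewer than $k(v,v)$ remaining $I$-neighbors. This removes at most $2\eta\vol(U)$ edges in total, so some vertices survive. The corresponding pairs lie in $\core(R)\setminus\mu$, a contradiction.

Each round thus adds a correct pair until $U$ is empty, and $n$ rounds suffice.
\end{proof}

\section{Conclusion and discussion}\label{sec:discussion}

At small constant noise and under the bounds~\eqref{eq:assume}, inhomogeneity is no obstacle to polynomial-time graph matching. The $k$-core idea remains useful here, as a way to certify proposals found by other means.

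Several gaps remain. We have not optimized the exponent $40$, and our proof does not reach the degree $(1+\epsilon)\log n$ at which the exhaustive estimator of~\cite{RS23} succeeds. It also does not cover edge probabilities of constant order. The constant $s_0$ is close to one, and we do not know whether the square root of Otter's constant suffices for all $\mathbf q$ satisfying~\eqref{eq:assume}. Finally, semidefinite programs of dimension $n^2$ are impractical for large networks, and a faster way to use Lemma~\ref{lem:paving} would be valuable.

\appendices

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

Let $\Delta$ be the set of correct pairs. Fix a nonempty thin set $R$ of incorrect pairs, and let
\[
f(R):=\sum_{(v,v')\in R}\ \sum_{(u,u')\in R\cup\Delta}A_{uv}A'_{u'v'} .
\]
For each $(v,v')\in R$, at most one term has $\{u,v\}=\{u',v'\}$. In every other term the two factors are independent, so its mean is at most $\lambda^{-40}q_{uv}$. With $d(R):=\sum_{(v,v')\in R}d_v$, thinness gives
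\[
\E f(R)\le|R|+C\lambda^{-37}d(R).
\]
Thinness also shows that the terms form a read-$C\lambda^6$ family in the variables $(A_{uv},A'_{uv})$. Apply~\eqref{eq:bern} with $t=|R|\lambda^2$, and take a union bound over the at most $n^{2r}$ sets of each size $r$. W.o.p., every such $R$ satisfies
\[
f(R)\le C\lambda^{-37}d(R)+C\lambda^8|R|\le C\lambda^{-32}d(R).
\]
If the core of a thin set contained incorrect pairs, they would form such a set $R$ with $f(R)\ge\sum_{(v,v')\in R}k(v,v')\ge\eta\,d(R)/2$. This contradicts the last display. \qed

\section{Proof of Lemma~\ref{lem:features}}\label{app:features}

Let $A,A'$ be the adjacency matrices of $G,G'$. Concentration of the degrees shows that w.o.p.\ $\chi_v=0$ for all $v\notin H$. We may therefore assume that $H$ is nonempty, so that $D\ge\lambda^{40}/8$, and consider only rows $u\in H$. Note that $\beta_x\ge\eta d_x\ge\lambda^{37}$. Define
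\[
L_K:=\{x:K/4\le\beta_x\le8K\},\quad \bar b_x:=\sum_vA_{xv}(\bar\chi_v^2+\eta).
\]
For distinct $u,x,v$ with $x\in L_K$, let $\psi^K_{uxv}\in[0,1]$ be the expectation of $\chi(\bar b_x/K)$ when the edges $ux$ and $xv$ are forced to be present. For $u\ne v$, put
\[
\bar m^K_{uv}:=\sum_{x\in L_K}\psi^K_{uxv}A_{ux}A_{xv},\quad
\bar F^K_{uv}:=\frac{\bar\chi_u\bar\chi_v\varphi(\bar m^K_{uv})}{\sqrt{DK}} .
\]
With zero diagonal, this defines $\bar F(G)$. We repeatedly use the bounds
\begin{equation}\label{eq:sums}
\sum_{K:\,x\in L_K}\frac1K\le\frac{16}{\beta_x},\qquad \sum_vq_{xv}\bar\chi_v^2\le\beta_x,
\end{equation}
and the fact that w.o.p.\ $\bar b_x=\beta_x+O(\lambda\sqrt{\beta_x})\le2\beta_x$.

\subsection{Approximation and row bounds}

\begin{proof}[Proof of (a)]
W.o.p.\ $|\chi_v-\bar\chi_v|\le C\lambda/\sqrt D$ for all $v$, and so
\[
|b_x-\bar b_x|\le C\lambda d_x/\sqrt D\le C\lambda^4\beta_x/\sqrt D .
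\]
In particular, $\chi(b_x/K)=0$ unless $x\in L_K$. Fix $u,v,K$, and let $N:=\sum_{x\in L_K}A_{ux}A_{xv}$ and $\nu:=\E N$. Write $m^K_{uv}-\bar m^K_{uv}=\xi_1+\xi_2$, where
\begin{align*}
\xi_1&:=\sum_{x\in L_K}A_{ux}A_{xv}\big(\chi(b_x/K)-\chi(\bar b_x/K)\big),\\
\xi_2&:=\sum_{x\in L_K}A_{ux}A_{xv}\big(\chi(\bar b_x/K)-\psi^K_{uxv}\big).
\end{align*}
Since $N\le C\lambda^{-38}D$, we have $\xi_1^2\le C\lambda^8N^2/D\le C\lambda^{-30}N$.

The terms of $\xi_2$ are centered. The term indexed by $x$ depends only on the edges at $x$, so they form a read-$2$ family. Their variances sum to at most $C\nu/K\le C\lambda^{-37}\nu$. Hence w.o.p.\ $|\xi_2|\le\lambda^{-17}\sqrt\nu+C\lambda^2$. Concentration of $\bar b_x$ also gives $|\xi_2|\le\lambda^{-17}N$. Together, these two bounds yield $\xi_2^2\le C\lambda^{-15}(N+\nu)$.

As $\varphi$ is $1$-Lipschitz and $|\varphi(m^K_{uv})|^2\le CN$, we conclude that
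\[
|F^K_{uv}-\bar F^K_{uv}|^2\le C\lambda^{-15}(N+\nu)/(DK).
\]
By~\eqref{eq:sums} and $d_x\le\lambda^3\beta_x$, the sum of the right side over $v$ and $K$ is $O(\lambda^{-12})$.
\end{proof}

\begin{proof}[Proof of (b)]
The bound on $|\varphi|$ and~\eqref{eq:sums} give
\begin{equation}\label{eq:entry}
|\bar F_{uv}|^2\le\frac CD\sum_x\frac{A_{ux}A_{xv}\bar\chi_u^2\bar\chi_v^2}{\beta_x}.
\end{equation}
Since $\sum_vA_{xv}\bar\chi_v^2\le2\beta_x$, we get $|\bar F_u|^2\le C\deg(u)/D\le C$. Every path $u,x,v$ from $U$ to $U^c$ contains an edge of the cut. By the same bound, the paths containing a given edge contribute at most $C/D$ in total to~\eqref{eq:entry}.
\end{proof}

\subsection{Stability and signal}

Fix $u\in H$. Let $\E_u$ denote expectation conditional on the edges at $u$ in the graphs under consideration. Under this conditioning, the entries of row $u$ form a read-$2$ family, because entry $uv$ depends only on the edges at $v$. When $\deg(u)\le16D$, which holds w.o.p., \eqref{eq:entry} gives the deterministic bound $|\bar F_{uv}|^2\le C\lambda^{-37}$.

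For given $v$ and $K$, write $\bar m:=\bar m^K_{uv}$, $\theta=\theta^K_{uv}:=\E\bar m$, and $\hat\theta:=\E_u\bar m$. The variable $\hat\theta$ is a sum of independent terms in $[0,\lambda^{-40}]$. By~\eqref{eq:bern}, w.o.p.\ for all $v$ and $K$,
\begin{equation}\label{eq:root}
\big|\hat\theta^{1/2}-\theta^{1/2}\big|\le C\lambda^{-19}.
\end{equation}

\begin{proof}[Proof of (c)]
Mark the quantities of $G'$ by primes. By~\eqref{eq:root}, $(\hat\theta-\hat\theta')^2\le C\lambda^{-38}(\hat\theta+\hat\theta')$. Adding the conditional variance of $\bar m-\bar m'$, which is a sum of conditionally independent terms, gives
\[
\E_u(\bar m-\bar m')^2\le\sum_{x\in L_K}a_xq_{xv},
\]
where
\[
a_x:=2\gamma A_{ux}+|A_{ux}-A'_{ux}|+C\lambda^{-38}(A_{ux}+A'_{ux}).
\]
W.o.p.\ $\sum_xa_x\le(C\gamma+o(1))D$. The Lipschitz property of $\varphi$ and~\eqref{eq:sums} now give
\[
\E_u|\bar F(G)_u-\bar F(G')_u|^2\le\frac{16}D\sum_xa_x\le C\gamma+o(1).
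\]
The squared norm on the left is a read-$2$ sum of terms in $[0,C\lambda^{-37}]$, so~\eqref{eq:bern} finishes the proof.
\end{proof}

\begin{proof}[Proof of (d)]
Let $\tilde A:=A-\E A$. Define a tuple with zero diagonal by
\[
Z^K_{uv}:=\frac{\bar\chi_u\bar\chi_v}{\sqrt{DK}}\ e^{\mathrm i\sqrt{\theta^K_{uv}}/3}\sum_{x\in L_K}\tilde A_{ux}\tilde A_{xv}.
\]
By~\eqref{eq:bern}, the last sum is w.o.p.\ $O(\lambda\sqrt D)$. Also, $L_K$ is empty unless $K\ge\lambda^{37}/8$. Hence w.o.p.\ $|Z_{uv}|\le\eta$ for all $u,v$. The next subsection shows that w.o.p.\ $\|\sum_a(Z^a)^2\|\le C$, so that $cZ\in\cC$.

It remains to bound $\langle\bar F_u,Z_u\rangle$ from below. Fix $v$, $K$, and $x\in L_K\setminus\{u,v\}$. If $A_{ux}=0$, then $\bar m$ does not depend on $A_{xv}$, and $\E_u[\varphi(\bar m)\tilde A_{xv}]=0$. If $A_{ux}=1$, put $\psi:=\psi^K_{uxv}$ and $m_0:=\bar m-\psi A_{xv}$. Then
\begin{multline*}
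\operatorname{Re}\E_u\big[e^{-\mathrm i\sqrt\theta/3}\varphi(\bar m)\tilde A_{xv}\big]\\
=q_{xv}(1-q_{xv})\int_0^\psi\E_u\cos\frac{\sqrt{m_0+t}-\sqrt\theta}{3}\,dt .
\end{multline*}
We have $|\sqrt{m_0+t}-\sqrt{\bar m}|\le1$. The conditional variance of $\bar m$ is at most $\hat\theta$, so $\E_u(\bar m^{1/2}-\hat\theta^{1/2})^2\le1$. With~\eqref{eq:root}, this gives $\E_u(\sqrt{m_0+t}-\sqrt\theta)^2\le9$. As $\cos z\ge1-z^2/2$, the integral is at least $\psi/2$.

Thus every triple $(v,K,x)$ contributes nonnegatively to $\E_u\langle\bar F_u,Z_u\rangle$. For each $x$ with $\beta_x\le4D$, keep only the $K$ with $K\le\beta_x<2K$. For this $K$ we have $\psi=1-o(1)$. Since $\sum_{v\ne u}q_{xv}\bar\chi_v^2\ge\beta_x-\eta d_x-1$,
\[
\E_u\langle\bar F_u,Z_u\rangle\ge\frac{\bar\chi_u^2}{3D}\sum_{x:\,\beta_x\le4D}A_{ux}\Big(1-\frac{\eta d_x+1}{\beta_x}\Big).
\]
W.o.p.\ the right side is $r_u/3-o(1)$.

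Finally, the terms $\langle\bar F_{uv},Z_{uv}\rangle\mathbf 1(|Z_{uv}|\le\eta)$ conditionally form a read-$2$ family. They are bounded by $\eta$, and their variances sum to at most $\eta^2\E_u|\bar F_u|^2\le C\eta^2$. By~\eqref{eq:bern}, their sum is w.o.p.\ within $o(1)$ of its conditional mean. The indicators all equal one w.o.p., and all quantities are bounded by a power of $n$. By Markov's inequality, removing the indicators w.o.p.\ changes the conditional mean by $o(1)$.
\end{proof}

\subsection{The norm of the test matrix}

We use a bound of Brailovskaya and van Handel~\cite[Corollary~2.17]{BvH24}. Let $M$ be a sum of independent centered real matrices, each of norm at most $\rho$ and with at most $N$ rows and columns. Let $\sigma^2:=\max\{\|\E MM^\top\|,\|\E M^\top M\|\}$, and let $\tau^2$ be the norm of the covariance matrix of the entries of $M$. With probability at least $1-4Ne^{-t}$,
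\begin{multline*}
\|M\|\le2\sigma+C\big(\sqrt{\tau\sigma}\,(\log N)^{3/4}+\tau\sqrt t\\
+\rho^{1/3}\sigma^{2/3}t^{2/3}+\rho t\big).
\end{multline*}
In particular, when $N\le n^3$,
\begin{equation}\label{eq:bvh}
\sigma\le C\ \text{ and }\ \tau,\rho\le\lambda^{-5}\quad\Longrightarrow\quad\|M\|\le C\ \text{ w.o.p.}
\end{equation}

Place the matrices $Z^a$ side by side. The resulting matrix has squared norm $\|\sum_a(Z^a)^2\|$. It can be written as $\sum\tilde A_{ux}\tilde A_{xv}\,e_ut_{uxv}^\top$, summed over distinct $u,x,v$. The deterministic vector $t_{uxv}$ is supported on the columns belonging to $v$, and by~\eqref{eq:sums},
\[
|t_{uxv}|^2\le\frac{16\bar\chi_u^2\bar\chi_v^2}{D\beta_x}\,\mathbf 1(\beta_x\le32D).
\]
This is a quadratic form in independent variables with no square terms. By the decoupling theorem of~\cite{dlPMS95}, its norm exceeds $t$ with probability at most $C\,\p(C\|\tilde Z\|\ge t)$, where
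\[
\tilde Z:=\sum_{u,x}\tilde A_{ux}\,e_ug_{ux}^\top,\qquad g_{ux}:=\sum_vY_{xv}t_{uxv},
\]
and $Y$ is an independent copy of $\tilde A$. We apply~\eqref{eq:bvh} first to $Y$ and then to $\tilde A$. Each time, we treat the entries above and below the diagonal separately, so that the summands are independent. The estimates below hold for each half.

Let $M$ have the rows $\sqrt{q_{ux}}\,g_{ux}^\top$, indexed by $(u,x)$. Then $M=\sum_{x,v}Y_{xv}W_{xv}$, where $W_{xv}$ is supported on the rows belonging to $x$ and the columns belonging to $v$. By~\eqref{eq:sums},
\[
\|W_{xv}\|_F^2=\sum_uq_{ux}|t_{uxv}|^2\le\frac{16\bar\chi_v^2}{D}\,\mathbf 1(\beta_x\le32D).
\]
Both variance matrices are block diagonal. Their blocks have norm at most $\sum_vq_{xv}\|W_{xv}\|_F^2\le C$ or $\sum_xq_{xv}\|W_{xv}\|_F^2\le C$. The matrices $W_{xv}$ have disjoint supports, so $\tau,\rho\le C/\sqrt D$. Hence w.o.p.\ $\|M\|\le C$.

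Let $M_u$ consist of the rows of $M$ with a fixed first index $u$. Since $q_{ux}/\beta_x\le\lambda^{-36}$, the bound on $\|W_{xv}\|_F^2$ improves by this factor for $M_u$. Applying the same argument to $\lambda^{18}M_u$ gives $\|M_u\|\le C\lambda^{-18}$ w.o.p. Also w.o.p., $\sum_vY_{xv}^2\bar\chi_v^2\le3\beta_x$, and so $|g_{ux}|^2\le C\bar\chi_u^2/D$.

Now condition on such a $Y$. For each half of $\tilde Z$, the first variance matrix is diagonal, with entries at most $\sum_xq_{ux}|g_{ux}|^2\le C$. The second is dominated by $M^\top M$. Its rows are independent, so $\tau\le\max_u\|M_u\|$, and $\rho\le C/\sqrt D$. By~\eqref{eq:bvh}, w.o.p.\ $\|\tilde Z\|\le C$. \qed

\section{Proof of Lemma~\ref{lem:colors}}\label{app:colors}

Let $\Lambda$ contain each vertex with probability $\delta$, independently of everything else. Let $\mathcal G$ be the $\sigma$-field generated by $\Lambda$, by $G_0$, and by the edges of $G_1$ inside $\Lambda^c$. Given $\mathcal G$, the $G_1$-degrees of the vertices outside $\Lambda$ are independent, because they depend on disjoint sets of edges into $\Lambda$.

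W.o.p., each $v\notin\Lambda$ has at least $\delta d_v/2$ edges of $G_0$ into $\Lambda$. Such an edge $vx$ is absent from $G_1$ with conditional probability $\varepsilon(1-q_{vx})$. Hence w.o.p.\ the degree of every $v\notin\Lambda$ has conditional mean $(1+o(1))d_v$ and conditional variance between $\varepsilon\delta d_v/8$ and $2d_v$. By the Berry--Esseen theorem and a first-order expansion of the square root, the conditional law of $\sqrt{\deg_{G_1}(v)}$ is within Kolmogorov distance $o(1)$ of a Gaussian with variance in $[c\varepsilon\delta,1]$.

Translating this Gaussian by $h$ changes it by at most $Ch/\sqrt{\varepsilon\delta}$ in total variation, and it shifts the colors cyclically. So if $h\le1$ is small enough in terms of $B,\varepsilon,\delta$, the conditional law of $\kappa(v)$ is within total variation $\delta$ of uniform.

Given $\mathcal G$, couple each such $\kappa(v)$ optimally to a uniform color $\bar\kappa(v)$, independently over $v$. Use fresh uniform colors for $v\in\Lambda$, and for all $v$ on the exceptional event in $\mathcal G$. The resulting coloring is uniform and independent of $\mathcal G$, hence of $G_0$.

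Next we compare $\kappa$ with $\kappa'$. The two degrees of $v$ differ by a centered variable of variance at most $2(1-s)d_v$. For fixed $\zeta>0$, their square roots therefore differ by more than $\zeta$ with probability at most $2(1-s)/\zeta^2+o(1)$. The law of $\sqrt{\deg_{G_1}(v)}$ is within Kolmogorov distance $o(1)$ of a Gaussian with variance $1/4$. So it lies within $\zeta$ of a multiple of $h$ with probability at most $C\zeta/h+o(1)$. Choosing first $\zeta$ and then $1-s_0$ small gives $\p(\kappa(v)\neq\kappa'(v))\le\delta$.

The set $\cB$ is covered by the three sets
\[
\Lambda,\quad\{v\notin\Lambda:\kappa(v)\ne\bar\kappa(v)\},\quad\{v:\kappa(v)\ne\kappa'(v)\}.
\]
Their indicators are, respectively, independent, conditionally independent given $\mathcal G$, and read-$2$. Outside the exceptional event, each indicator has mean at most $\delta$. By~\eqref{eq:bern}, each of the three sets w.o.p.\ contributes at most $2\delta\,q(\{x\},H)+1$ to $q(\{x\},\cB\cap H)$. \qed

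\section{Proof of Lemma~\ref{lem:paving}}\label{app:paving}

We first prove a block version of the random paving theorem. As in~\cite{BT91,T08}, we estimate the norm at a very small sampling rate and then extrapolate.

\begin{lemma}\label{lem:block}
Let $T$ have at most $n^2$ rows and columns, with $\|T\|\le1$. Partition its rows and its columns into groups, and suppose that each resulting block $T_{ij}$ has norm at most $\eta$. Obtain $T_t$ by keeping each row group and each column group independently with probability $t$. Let $k:=\lceil\lambda\rceil$. For all $t\in[\lambda^{-4},1]$,
\[
\E\|T_t\|^{2k}\le(Ct^{1/2})^k .
\]
\end{lemma}

\begin{proof}
The matrix Chernoff bound~\cite{T12} states the following. A sum of independent positive semidefinite $N\times N$ matrices of norm at most $\rho$, whose expectation has norm at most $t$, has norm at most $2t+\rho z$ with probability at least $1-Ne^{-z}$.

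Let $t\le t_0:=\lambda^{-4}$ and $z=\lambda^2$. Apply the bound to the matrices $T_{ij}T_{ij}^\top$ with $i$ fixed. After the columns are sampled, every row group then has squared norm at most $2t+\eta^2\lambda^2\le3\lambda^{-4}$. A second application, to the row groups, gives $\|T_t\|^2\le4\lambda^{-2}=4t_0^{1/2}$. The total failure probability is at most $2n^4e^{-\lambda^2}\le t_0^{k/2}$.

The function $f(t):=\E\tr(T_tT_t^\top)^k$ is a polynomial $\sum_{j\le2k}a_jt^j$. Since $n^2\le e^{2k}$, it is bounded by $C^k$ on $[0,1]$ and by $C^kt_0^{k/2}$ on $[0,t_0]$. A polynomial of degree $d$ that is bounded by one on $[0,1]$ is bounded by $7^d$ on the unit circle, by Bernstein's lemma. Its coefficients are therefore at most $7^d$ in absolute value. Applying this to both intervals gives
\[
|a_j|\le C^k\min\{1,\ t_0^{k/2-j}\}.
\]
Now let $t\in[t_0,1]$. Use the second bound for $j\le k/2$ and the first for $j>k/2$. In both cases $|a_j|t^j\le C^kt^{k/2}$. Summing over $j$ proves the lemma.
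\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paving}]
Condition on the sets $V_0$ and $V_1$ of vertices with even and odd colors. The colors remain independent, and each is uniform on $B$ values.

For $\Sigma\subseteq[n]$, let $R_\Sigma$ be the coordinate projection onto $\Sigma\times\Sigma^c$. Every nonzero entry of $P_0T_QP_1$ is indexed by four distinct vertices. Averaging over a uniformly random $\Sigma$ thus gives
\[
P_0T_QP_1=16\,\E_\Sigma\big[P_0R_\Sigma T_QR_\Sigma P_1\big].
\]
Fix $\Sigma$ and the colors on $\Sigma^c$. For $i\in\{0,1\}$, a vertex $v\in V_i\cap\Sigma$, and a color $b$ of parity $i$, form the group
\[
g(v,b):=\{(v,v'):v'\notin\Sigma,\ \bar\kappa(v')=b\}.
\]
Let $T$ be the submatrix of $T_Q$ whose row groups are those with $i=0$ and whose column groups are those with $i=1$. Its block between $g(v,b)$ and $g(u,b')$ is a submatrix of $\sum_aQ^a_{vu}Q^a$. By Cauchy--Schwarz, this block has norm at most $|Q_{vu}|\le\eta$.

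The matrix $P_0R_\Sigma T_QR_\Sigma P_1$ is obtained from $T$ by keeping, for each $v\in\Sigma$, the single group $g(v,\bar\kappa(v))$. We couple it with $T_{1/B}$. Sample the groups independently at rate $1/B$. Then choose $\bar\kappa(v)$ uniformly among the sampled groups of $v$, or among all $B$ of them if none was sampled.

The colors have the right law. Given the colors, the groups $g(v,\bar\kappa(v))$ were sampled independently, each with probability $1-(1-1/B)^B\ge1/2$. Restricting $T_{1/B}$ to these groups and applying Jensen's inequality gives
\[
\|P_0R_\Sigma T_QR_\Sigma P_1\|\le4\,\E\big[\|T_{1/B}\|\ \big|\ \bar\kappa\big].
\]
Lemma~\ref{lem:block} and another use of Jensen's inequality now yield
\[
\E\|P_0T_QP_1\|^{2k}\le(CB^{-1/4})^{2k}.
\]
By Markov's inequality, the norm exceeds $eCB^{-1/4}$ with probability at most $e^{-2k}\le n^{-2}$.
\end{proof}

\end{document}
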